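# Unattainable Descriptors and the Marginal Utility of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal utility of information (MUI) of Allen, Stacey and Bar-Yam is defined by optimizing over all descriptors that the axioms of information allow. We ask how much of this optimum random variables can attain, even when we may choose any joint distribution with the system's entropies. We construct systems of $N$ unit-scale components whose initial MUI is $N-O(\log N)$, nearly the largest value possible, although no random variable yields more than $3$ units of utility per bit. This bound survives limits of distributions. In contrast, for every system of random variables, the least total cost of a description is attainable within a factor $e/(e-1)$. This factor is sharp when arbitrary scales are allowed. Finally, we study systems with one independent bit on each edge of a graph. For triangle-free graphs, the best marginal utility over exact realizations is $2$. Yet along a sequence of pseudorandom triangle-free graphs, the MUI at a fraction $t$ of the total information converges to $1/\sqrt t$.

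## I. Introduction

### A. Overview

A short description can say a great deal about a large system if the system's parts act in concert. One bit describes a thousand aligned spins, but only one of a thousand independent spins. The return on a limited amount of information is therefore a natural measure of large-scale structure.

Allen, Stacey and Bar-Yam [1] made this measure precise. Their marginal utility of information is the slope of the value of a linear program. The variables of the program are the amounts of information that a *descriptor* conveys about each set of components, and its constraints come from monotonicity and strong subadditivity. They note that further constraints may keep a description from reaching the optimum, but do not estimate the loss.

It is known that one distribution may lack a descriptor that another distribution with the same entropies possesses [2, 3]. The MUI depends only on entropies, so the most one could hope for is that it describes the most favorable distribution. We therefore ask: *does some distribution with the given entropies admit a descriptor that comes close to the optimum?* To our knowledge this question has not been studied.

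The answer depends on how closeness is measured. After fixing definitions in Section II, we show in Section III that utility can be overstated by a factor proportional to the number of components. Section IV finds the exact worst case for the total cost of a description, which is only a constant factor. Section V shows that, for exact realizations, large errors occur even when every dependency is pairwise and carries nonnegative information. Section VI discusses earlier work and limitations. The proofs are in the appendices.

### B. List of key concepts

- *Formal descriptor:* A feasible point of the linear program that defines the MUI.
- *Realization:* A family of random variables whose joint entropies are those of the system, up to a choice of unit.
- *Exact and asymptotic descriptors:* Formal descriptors that come from a random variable in some realization, or from a limit of distributions.
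- *Witness:* A group of auxiliary components that reveals exactly one of the system's bits.
- *Cost:* The information spent on a descriptor, plus the scale-weighted information it leaves undescribed.

## II. Descriptors

### A. Definitions

A *system* is a finite set $A$ with a nondecreasing, submodular function $H$ on its subsets, where $H(\emptyset)=0$. Each component has a scale $\sigma(a)>0$, equal to $1$ unless stated otherwise. For $a\notin V$ we write $V+a=V\cup\{a\}$ and $\Delta_aF(V)=F(V+a)-F(V)$. Also, $z_+=\max\{z,0\}$.

A *formal descriptor* is a set function $f$ with $f(\emptyset)=0$ such that $f$ and $H-f$ are nondecreasing and $H-f$ is submodular. With $f(V)=I(d;V)$, these are constraints (i)–(iii) of [1, Section VII B]. Every such $f$ comes from a system on $A+d$, namely $H(V+d)=f(A)+H(V)-f(V)$.

The maximal utility is
$$U(y)=\max\Big\{\sum_{a\in A}\sigma(a)f(a)\;:\;f\text{ formal},\ f(A)\le y\Big\}.$$
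This function is concave, and the MUI $M(y)$ is its right derivative. For $N$ components of unit scale,
$$M(0)=\sup_{y>0}U(y)/y\le N.$$

All random variables take finitely many values. A *realization* is a family $(X_a)_{a\in A}$ whose Shannon entropies satisfy $H(X_V)=cH(V)$ for some $c>0$ and all $V$. A descriptor is *exact* if $f(V)=I(d;X_V)/c$ for some realization and some jointly distributed $d$. It is *asymptotic* if $(H,f)$ is a limit of pairs $\big(H(X_V)/c,\ I(d;X_V)/c\big)_{V\subseteq A}$, where $X$, $d$ and $c$ vary freely.

Taking suprema over these smaller classes gives
$$U_{\rm ex}(y)\le U_{\rm as}(y)\le U(y).$$

### B. Simple examples

The following pair is due to James and Crutchfield [3]; see also [4].

- *Example* **A**: Each pair of three components shares an independent fair bit.
- *Example* **B**: The three components are $(s,t_1)$, $(s,t_2)$ and $(s,t_1\oplus t_2)$, for independent fair bits $s,t_1,t_2$.

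In both examples one component has entropy $2$, and two or more have entropy $3$. They therefore realize the same system. The value $U(1)=3$ is attained in **B** by $d=s$, although **A** has no common bit. Thus passing to a better realization can close a gap. In the systems below it cannot.

## III. Witnessed systems

Fix $2\le r\le n$ and a set $A$ of $n$ components. Let $\mathcal E$ consist of the $r$-element subsets and the singletons of $A$. Draw an independent fair bit $w_x$ for each $x\in\mathcal E$, and give it to every member of $x$.

Now add a set $B$ of $2\ell$ auxiliary components, where $\binom{2\ell}{\ell+1}\ge|\mathcal E|$. Choose distinct sets $S_x\subset B$ of size $\ell+1$. To *share* a bit $w$ among a set $S$ means to give its members one bit each, uniformly at random subject to having parity $w$. Using fresh randomness every time, do the following.

1. Share each $w_x$ among $S_x$.
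2. Share each $w_x$ among every subset of $B$ of size $\ell+2$.
3. Share the constant $0$, $|\mathcal E|$ times, among every subset of $B$ of size $\ell+2$ or $\ell+3$.

We call the resulting system on $A\cup B$ the *witnessed system* $\mathcal W_{n,r}$. The witness $S_x$ reveals $w_x$ alone. Any $\ell+2$ or more auxiliary components reveal every $w_x$, and all other subsets of $B$ reveal nothing.

The witnesses force an actual descriptor to behave as if it were describing separate bits, each worth at most $r$. A formal descriptor can accommodate them with only $r-1$ additional bits, because a subset of $B$ reveals at most one bit unless it reveals them all. Appendix B makes both statements precise and deduces the following.

**Theorem 1.** *For all sufficiently large $N$, there is a system of $N$ unit-scale components, realized by parities of independent fair bits, such that*
$$M(0)\ge N-4\log_2N-4,\qquad\text{but}\qquad U_{\rm as}(y)\le 3y\quad\text{for all }y\ge0.$$

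For small $y$, the MUI reports nearly the return of a bit common to the whole system. No realization, exact or approximate, does better than a bit common to three components.

The order of this discrepancy is the largest possible. In any realization, revealing all components with a suitable probability gives utility at least $y$, for each $y$ up to the total information. So $U/U_{\rm ex}$ never exceeds $N$.

## IV. Cost of description

Some of the MUI's content does survive. Define the *cost* of a descriptor as
$$f(A)+\sum_{a\in A}\sigma(a)\big(H(a)-f(a)\big).$$
For random variables, this is the weighted sum rate of a Gray–Wyner code [5], which sends one common message and one private message per component.

Let $K$, $K_{\rm as}$ and $K_{\rm ex}$ be the infimal costs in our three classes. By the conservation law of [1],
$$K=\int_0^\infty\min\{1,M(y)\}\,dy.$$

One description scheme suggested in [1] uses a set $P$ of components as the descriptor. Its least cost is
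$$K_{\rm sub}=\min_{P\subseteq A}\Big\{H(P)+\sum_{a\notin P}\sigma(a)\,\Delta_aH(P)\Big\}.$$

**Theorem 2.** *Every system that has a realization satisfies*
$$K\le K_{\rm as}\le K_{\rm ex}\le K_{\rm sub}\le\frac{e}{e-1}\,K.$$
*Over such systems, with arbitrary positive scales, the supremum of $K_{\rm as}/K$ equals $e/(e-1)$.*

The upper bound adapts the Poisson clock argument of Calinescu, Chekuri, Pál and Vondrák [6]. The new part is sharpness: allowing arbitrary random variables and their limits gives no better worst-case guarantee than selecting components. The proof is in Appendix C.

## V. Pairwise systems

Witnessed systems contain parity constraints of high order, and one might suspect that these are needed for a large gap. We therefore turn to a simpler class.

The *pairwise system* of a simple graph with $m$ edges places one independent fair bit on each edge and gives it to both endpoints. Thus $H(V)$ counts the edges meeting $V$. All information has scale two, and none is negative. The reflected complexity profile equals $2$ on $[0,m]$.

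### A. Exact descriptors

**Theorem 3.** *A pairwise system satisfies $U_{\rm ex}(y)=2\min\{y,m\}$ for all $y\ge0$ if and only if its graph is triangle-free.*

For the realization by edge bits, the upper bound is a familiar Shearer-type inequality. Theorem 3 covers every realization, without assuming that variables representing the edges exist. We prove it in Appendix D.

### B. Formal descriptors

Consider a $k$-regular graph on $n$ vertices, with $k\ge1$. Let $\lambda$ be the largest absolute value of an adjacency eigenvalue after one copy of $k$ is removed, and put
$$\epsilon=\max\Big\{\frac{(\lambda^2n)^{1/3}}{k},\ \frac kn\Big\}.$$

**Theorem 4.** *The pairwise system of this graph satisfies, for $0\le t\le1$,*
$$2m\sqrt{(t-30\epsilon)_+}\ \le\ U(tm)\ \le\ 2m\sqrt t.$$
*The upper bound holds for every graph.*

Appendix E builds the required descriptor by joining two supermodular functions, one suited to small sets and one to large sets.

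Alon [7] constructed, for infinitely many $n$, triangle-free regular graphs with $k=\Theta(n^{2/3})$ and $\lambda=O(n^{1/3})$. For these graphs $\epsilon=O(n^{-1/9})$.

**Corollary 5.** *Along Alon's graphs, for each fixed $0<t<1$,*
$$M(tm)\longrightarrow\frac1{\sqrt t},\qquad\text{whereas}\qquad U_{\rm ex}'(tm)=2.$$
*Moreover, $M(0)=\Omega(n^{1/18})$.*

The limit follows because slopes of concave functions converge wherever their limit is differentiable. The last assertion follows by taking $t=60\epsilon$ in Theorem 4.

The discrepancy here extends over the whole curve. With a quarter of the total information, the linear program promises asymptotically half of the total utility. The best exact descriptor delivers a quarter.

## VI. Discussion

### A. The largest scale of dependency

Property 3 of the MUI in [1, Section VII B] asserts that $M\le j$ whenever all mutual informations of $j$ distinct components vanish. This is false as stated. In a pairwise system they vanish for $j=3$. Yet on the complete graph, setting $f(V)=1$ for all nonempty $V$ gives $M(0)=n$.

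Corollary 5 shows that excluding triangles does not restore the property. Theorem 3 shows that, for pairwise systems, excluding triangles and also requiring exact descriptors does restore it. The reflection principle of [1] then holds as well.

### B. Non-Shannon inequalities

Zhang and Yeung [8, 9] discovered that entropy obeys laws beyond the two axioms, and we use both of their methods. Our witnesses develop an idea of Makarychev, Makarychev, Romashchenko and Vereshchagin [10], in which a third variable certifies that shared information can be extracted. Sharing a bit separately among each authorized set is standard in secret sharing [11].

Such laws are known to make linear programming bounds inexact in network coding [12] and database theory [13]. The ratios exhibited there between the two optima are constants, although [13] amplifies their difference by taking products. For descriptors, Theorem 1 gives a ratio of the largest possible order, and Theorem 2 determines a worst-case ratio exactly.

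The closest recent work is that of Wang and Gohari [14]. They seek weights $\gamma_a$ for which independence assumptions force $\sum_a\gamma_aI(d;X_a)\le I(d;X_A)$. They obtain convex combinations of indicators of independent sets and, by a Zhang–Yeung argument, weights of total $4/3$.

In Theorem 1, equal weights of total $N/3$ are valid, while the axioms certify equal weights of total only $1+o(1)$. In Theorem 3 the weights $\gamma_a=1/2$ are valid. On Alon's graphs the axioms, applied to the components and $d$, certify no common weight above $O(n^{-1/18})$.

### C. Other measures and limitations

Theorem 1 rests on unconditional linear information inequalities. Such inequalities also hold for dimensions of subspaces, and for Kolmogorov complexity up to logarithmic terms [15]. Changing to these information measures therefore does not remove the gap.

Theorem 3 is proved only for exact realizations. The conditional inequality behind it can fail for limits of distributions [16], and we do not determine $U_{\rm as}$ for triangle-free graphs. We also make no claim that the exponent $1/18$ is optimal.

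## VII. Conclusion

The MUI bounds what a description can achieve, but a large MUI need not indicate that any large-scale description exists. Its initial value can exceed every attainable return by a factor proportional to the number of components. The truncated area $\int\min\{1,M\}$ is more reliable: for any system of random variables, a subset of the components attains this cost within the sharp factor $e/(e-1)$.

## Appendix A: Constructing formal descriptors

The following lemma spares us from checking that $H-f$ is nondecreasing. It uses the standard monotonization of a submodular function [17].

**Lemma 6.** *Suppose that $f(\emptyset)=0$, $f$ is nondecreasing and $H-f$ is submodular. Then there is a formal descriptor $f'$ with $f'(A)\le f(A)$ and $f'(a)\ge\min\{f(a),H(a)\}$ for all $a$.*

*Proof.* Put $g=H-f$ and $\hat g(V)=\min_{W\supseteq V}g(W)$. The function $\hat g$ is nondecreasing. Taking unions and intersections of minimizers shows that it is submodular.

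Let $W$ be a minimizer for $V$, and let $a\notin V$. If $a\in W$, then $\Delta_a\hat g(V)=0$. Otherwise $\Delta_a\hat g(V)\le\Delta_ag(W)\le\Delta_ag(V)$. Hence
$$0\le\Delta_a\hat g(V)\le(\Delta_ag(V))_+\le\Delta_aH(V).$$
It follows that $f'=H-\hat g+\hat g(\emptyset)$ is formal. The case $V=\emptyset$ gives the bound on $f'(a)$. Finally, $f'(A)=f(A)+\hat g(\emptyset)\le f(A)$. ∎

## Appendix B: Properties of witnessed systems

We first bound asymptotic descriptors, then construct formal ones.

**Lemma 7.** *Let $\mathcal E$ be a linearly ordered family of subsets of $A$, each of size at most $r$. For arbitrary random variables $d$, $(X_a)_{a\in A}$ and $(Y_x)_{x\in\mathcal E}$,*
$$\sum_aI(d;X_a)\le r\,I(d;X_A)+2r\,\Theta+\Xi,$$
*where*
$$\Theta=\sum_x\Big[I(Y_x;X_{A\setminus x})+\sum_{x'<x}I(Y_{x'};X_A\mid X_{A\setminus x})\Big],\qquad
\Xi=\sum_a\Big[H(X_a)-\sum_{x\ni a}I(X_a;Y_x)\Big].$$

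*Proof.* Each term depends only on the law of $(d,X_A)$ or of a single pair $(Y_x,X_A)$. We may therefore assume that $d$ and all the $Y_x$ are mutually independent given $X_A$. This is the copying step of [9].

Put $\theta_x=I(Y_x;Y_{<x})$. Conditional independence gives
$$\theta_x\le I(Y_x;X_{A\setminus x})+I(X_A;Y_{<x}\mid X_{A\setminus x})
\le I(Y_x;X_{A\setminus x})+\sum_{x'<x}I(X_A;Y_{x'}\mid X_{A\setminus x}).$$
Thus $\sum_x\theta_x\le\Theta$.

Let $Y^a=(Y_x)_{x\ni a}$. The chain rule and the inequality $I(X;Y\mid Z)\ge I(X;Y)-I(Z;Y)$ give
$$I(X_a;Y^a)\ge\sum_{x\ni a}\big[I(X_a;Y_x)-\theta_x\big].$$
Hence $\sum_aH(X_a\mid Y^a)\le\Xi+r\Theta$.

The chain rule also gives $I(d;Y^a)\le\sum_{x\ni a}I(d,Y_{<x};Y_x)$. Therefore
$$\sum_aI(d;Y^a)\le r\sum_x\big[I(d;Y_x\mid Y_{<x})+\theta_x\big]\le r\,I(d;X_A)+r\Theta,$$
where the last step uses data processing. Now sum $I(d;X_a)\le I(d;Y^a)+H(X_a\mid Y^a)$ over $a$. ∎

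**Lemma 8.** *Every asymptotic descriptor $f$ of $\mathcal W_{n,r}$ satisfies*
$$\sum_{a\in A\cup B}f(a)\le r\,f(A\cup B).$$

*Proof.* Order $\mathcal E$ with the singletons last, so that $x'<x$ implies $x'\not\subseteq x$. Apply Lemma 7 with $Y_x=X_{S_x}$. The inequality is linear and homogeneous, so it passes to rescaled limits.

In $\mathcal W_{n,r}$, for $V\subseteq A$, the value $I(S_x;V)$ is $1$ if $V$ meets $x$ and $0$ otherwise. Thus $\Theta=\Xi=0$, and
$$\sum_{a\in A}f(a)\le rf(A).$$

Let $S\subset B$ have size $\ell$. It contains no complete sharing, so $H(A\cup S)=H(A)+\sum_{b\in S}H(b)$. Subadditivity of $H-f$ then gives
$$f(A)+\sum_{b\in S}f(b)\le f(A\cup S)\le f(A\cup B).$$
Apply this to two complementary halves of $B$. The sum in the lemma is at most $rf(A)+2\big(f(A\cup B)-f(A)\big)$, and $r\ge2$. ∎

Let $H_0(V)$ count the $r$-element subsets of $A$ that meet $V$.

**Lemma 9.** *If $f$ is a formal descriptor of $(A,H_0)$, then $\mathcal W_{n,r}$ has a formal descriptor $f'$ with $f'(a)\ge f(a)$ for $a\in A$ and $f'(A\cup B)\le f(A)+r-1$.*

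*Proof.* For $V\subseteq A$ and $S\subseteq B$, define
$$F(V\cup S)=\begin{cases}
f(A)+r-1,&|S|\ge\ell+2,\\
f(V)+(|V\cap x|-1)_+,&S=S_x,\\
f(V),&\text{otherwise.}
\end{cases}$$
This function is nondecreasing, vanishes at $\emptyset$, and takes values in $[0,|\mathcal E|]$. By Lemma 6 it suffices to show that $G=H-F$ is submodular. We check each pair of components.

Put $g=H_0-f$. Given the components in $S$, the unrevealed bits $w_x$ remain independent and fair. So for $a\in A\setminus V$,
$$\Delta_aG(V\cup S)=\begin{cases}
0,&|S|\ge\ell+2,\\
\Delta_ag(V)+1-\mathbf 1[a\in x],&S=S_x,\\
\Delta_ag(V)+1,&\text{otherwise.}
\end{cases}$$
The $+1$ is the private bit of $a$. In the middle case with $a\in x$, the increment of $H$ drops by one if $V$ misses $x$, and the increment of $F$ rises by one if $V$ meets $x$.

Since $\Delta_ag$ is nonnegative and nonincreasing, $\Delta_aG$ is nonincreasing in both $V$ and $S$. This handles every pair involving a member of $A$.

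For distinct $b,b'\in B\setminus S$, we need
$$\Delta_b\Delta_{b'}F(V\cup S)\ge-I(b;b'\mid V\cup S).$$
If $|S|<\ell$ or $|S|\ge\ell+2$, the left side is nonnegative. If $|S|\in\{\ell,\ell+1\}$, it is at least $-|\mathcal E|$. In that case the sharings of zero among $S+b+b'$, which are independent of everything else, contribute $|\mathcal E|$ to $I(b;b'\mid V\cup S)$. ∎

We apply Lemma 9 to symmetric descriptors. The increment of $H_0$ at a set of size $i$ is $c_i=\binom{n-1-i}{r-1}$. For $1\le j<n$, put
$$f_j(V)=\sum_{0\le i<|V|}(c_i-c_j)_+.$$
The increments of $H_0-f_j$ are $\min\{c_i,c_j\}$, which are nonnegative and nonincreasing. Thus $f_j$ is formal, and
$$f_j(a)=c_0-c_j,\qquad f_j(A)=\binom nr-\binom{n-j}r-jc_j.\tag{B1}$$

*Proof of Theorem 1.* Take $r=3$, $\ell=\lceil2\log_2N\rceil$ and $n=N-2\ell$. For large $N$,
$$\binom{2\ell}{\ell+1}\ge\frac{4^\ell}{4\ell+2}\ge N^3\ge|\mathcal E|,$$
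so $\mathcal W_{n,3}$ is defined. Lemma 8 gives $U_{\rm as}(y)\le3y$.

By (B1), $f_1(a)=f_1(A)=n-2$. Lemma 9 therefore gives $U(n)\ge n(n-2)$. Hence $M(0)\ge n-2\ge N-4\log_2N-4$. ∎

## Appendix C: Bounds on the cost of description

*Proof of Theorem 2.* The first three inequalities follow from inclusions among the classes of descriptors.

For the last, give each component $a$ an independent exponential clock of rate $\sigma(a)$. Let $P_t$ be the set whose clocks have rung by time $t$, and put $h(t)=\mathbb E\,H(P_t)$. Then
$$h'(t)=\mathbb E\sum_{a\notin P_t}\sigma(a)\Delta_aH(P_t)\ge K_{\rm sub}-h(t).$$
Since $h(0)=0$, it follows that $h(1)\ge(1-e^{-1})K_{\rm sub}$.

For any formal $f$, subadditivity of $H-f$ gives
$$H(P)\le f(A)+\sum_{a\in P}\big(H(a)-f(a)\big).$$
Because $\Pr[a\in P_1]\le\sigma(a)$, we obtain $h(1)\le K$. This proves the upper bound.

For sharpness, take $\mathcal W_{n,r}$ with $n=rj$. Give the members of $A$ scale $1/r$, and give those of $B$ scales so small that $\sum_b\sigma(b)H(b)\le1$. By Lemma 8,
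$$K_{\rm as}\ge\frac1r\sum_{a\in A}H(a)\ge\binom nr.$$

Applying Lemma 9 to $f_j$ leaves at most $c_j+1$ bits of each member of $A$ undescribed. So (B1) gives
$$K\le f_j(A)+(r-1)+j(c_j+1)+1=\binom nr-\binom{n-j}r+j+r.$$
Hence $\limsup_{j\to\infty}K/K_{\rm as}\le1-(1-1/r)^r$. Letting $r\to\infty$ completes the proof. ∎

## Appendix D: Exact descriptors of pairwise systems

For two variables $Y_i$, the next lemma is the conditional inequality of Zhang and Yeung [8]. Their argument works for any number of variables, and we include it for completeness.

**Lemma 10.** *If $Y_1,\dots,Y_j$ are mutually independent, and also mutually independent given $Z$, then every $d$ satisfies*
$$\sum_i\big[I(d;Y_i)-I(d;Y_i\mid Z)\big]\le I(d;Z).$$

*Proof.* Let $p$ be the joint law, and define probability distributions
$$q=p(d,z)\prod_ip(y_i\mid d,z),\qquad q'=p(d)\,p(z\mid y_1,\dots,y_j)\prod_ip(y_i\mid d).$$
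The hypotheses give $p(z\mid y_1,\dots,y_j)=p(z)\prod_ip(y_i\mid z)/p(y_i)$. In particular, $q'>0$ wherever $q>0$. Since $q$ preserves the law of each triple $(d,Z,Y_i)$,
$$0\le D(q\|q')=I(d;Z)+\sum_iI(d;Y_i\mid Z)-\sum_iI(d;Y_i).\qquad∎$$

*Proof of Theorem 3.* Let $m(J)$ be the number of edges inside $J$. For disjoint sets $J$ and $P$,
$$\sum_{a\in J}H(a\mid P)-H(J\mid P)=m(J).$$
Thus, in any realization, a set spanning no edge is mutually independent given any other components.

Suppose the graph is triangle-free, and order its vertices. For $v<a$ put
$$y_v=I(d;X_v\mid X_{<v}),\qquad z_{v,a}=I(d;X_a\mid X_{<v})-I(d;X_a\mid X_{\le v}).$$
Then $\sum_vy_v=I(d;X_A)$ and $I(d;X_a)=y_a+\sum_{v<a}z_{v,a}$.

If $a$ is not adjacent to $v$, then
$$z_{v,a}=I(X_a;X_v\mid X_{<v})-I(X_a;X_v\mid X_{<v},d)\le0.$$
The later neighbors of $v$ span no edge. Lemma 10 applies to them, with $Z=X_v$, conditionally on each value of $X_{<v}$. Together these facts give $\sum_{a>v}z_{v,a}\le y_v$. Summing over $v$ yields
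$$\sum_aI(d;X_a)\le2I(d;X_A).$$

Utility also never exceeds $\sum_aH(a)=2m$. For $y\le m$, revealing all edge bits with probability $y/m$ attains utility $2y$.

If the graph has a triangle, replace its three edge bits, which form Example **A**, by an independent copy of Example **B**. All entropies are unchanged, and the common bit gives $U_{\rm ex}(1)\ge3$. ∎

## Appendix E: Marginal utility of information for pseudorandom graphs

Here we prove Theorem 4. As above, $m(V)$ counts the edges inside $V$. We write $\deg_V(a)$ for the number of neighbors of $a$ in $V$.

**Upper bound.** Let $f$ be formal, with utility $u\le2m$. Subadditivity of $H-f$ gives
$$f(A)\ge f(V)\ge\sum_{a\in V}f(a)-m(V).$$
Include each vertex in $V$ independently with probability $u/(2m)$. Taking expectations gives $f(A)\ge u^2/(4m)$, as required.

**Spectral estimates.** For the lower bound we may assume $30\epsilon<t\le1$. Put $p=k/n$ and $\eta=\epsilon k$. We have $\eta^3\ge\lambda^2n$, $\eta\ge k^2/n$ and $1\le\lambda\le k<n$. Hence
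$$\eta\ge\lambda\ge1,\qquad\lambda n\le\eta^2/p,\qquad\eta k\le\eta^2/p.\tag{E1}$$

Decomposing the indicator of $V$ into its constant and mean-zero parts gives the usual mixing estimates:
$$\sum_{a\in A}\big(\deg_V(a)-p|V|\big)^2\le\eta^3,\qquad\Big|m(V)-\frac p2|V|^2\Big|\le\frac{\lambda n}2.\tag{E2}$$
In particular, for each $V$, at most $\eta$ vertices satisfy $|\deg_V(a)-p|V||\ge\eta$.

Set $\tau=k\sqrt{t-27\epsilon}$. Since $t-27\epsilon>3\epsilon>81\epsilon^2$, we have $9\eta\le\tau\le k$. Define
$$s_0=\Big\lceil\frac{\tau-6\eta}p\Big\rceil,\qquad s_1=\Big\lfloor\frac{\tau-\eta}p\Big\rfloor.$$
Then $1\le s_0<s_1\le n$ and $s_1-s_0\ge3\eta/p$.

**Small sets.** Define
$$\phi_1(V)=\sum_{a\in V}\max\{\tau,\deg_V(a)\}.$$
Its increment is
$$\Delta_a\phi_1(V)=\max\{\tau,\deg_V(a)\}+\sum_{b\in V,\ b\sim a}\Big[\max\{\tau,\deg_V(b)+1\}-\max\{\tau,\deg_V(b)\}\Big].$$
Each bracket lies in $[0,1]$ and is nondecreasing in $V$, so $\phi_1$ is supermodular.

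A bracket vanishes unless $\deg_{V+a}(b)>\tau$. By (E2), at most $\eta$ vertices have more than $\tau$ neighbors in a set of size at most $s_1$. Consequently,
$$0\le\phi_1(V)-\tau|V|\le\eta k\qquad(|V|\le s_1),\tag{E3}$$
$$0\le\Delta_a\phi_1(V)-\max\{\tau,\deg_V(a)\}\le\eta\qquad(|V|<s_1).\tag{E4}$$

**Large sets.** Put $\theta=\tau-9\eta$ and define
$$\chi(V)=\max\big\{\theta|T|+m(V\setminus T)\;:\;T\subseteq V,\ |T|\le2\eta\big\}.$$
Suppose $|V|\ge s_0$, and let $T$ be a maximizer of least size. Every $a\in T$ has $\deg_{V\setminus T}(a)<\theta$, since otherwise it could be removed from $T$. But $p|V\setminus T|\ge\tau-8\eta=\theta+\eta$. So (E2) forces $|T|\le\eta$.

This has three consequences. First,
$$0\le\chi(V)-m(V)\le\eta k\qquad(|V|\ge s_0).\tag{E5}$$

Second, both $T$ and $T+a$ are admissible for $V+a$. Thus
$$\Delta_a\chi(V)\ge\max\{\theta,\deg_V(a)-\eta\}\ge\max\{\tau,\deg_V(a)\}-9\eta\qquad(|V|\ge s_0).\tag{E6}$$

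Third, if $|V|,|V'|\ge s_0$, then
$$\chi(V\cup V')+\chi(V\cap V')\ge\chi(V)+\chi(V').\tag{E7}$$
To see this, take least maximizers $T,T'$, and put $R=V\setminus T$ and $R'=V'\setminus T'$. The sets $(V\cup V')\setminus(R\cup R')$ and $(V\cap V')\setminus(R\cap R')$ lie in $T\cup T'$, so both are admissible. Their sizes sum to $|T|+|T'|$. Supermodularity of $m(\cdot)$, applied to $R$ and $R'$, now gives (E7).

**Joining the two functions.** Put $\phi_2(V)=\chi(V)+11\eta|V|+C$. Choose the constant $C$ so that the maximum of $\phi_2-\phi_1$ over sets of size $s_0$ is zero.

By (E1)–(E3) and (E5), this difference varies among those sets by at most $\lambda n+2\eta k\le3\eta^2/p$. By (E4) and (E6),
$$\Delta_a\phi_2(V)\ge\Delta_a\phi_1(V)+\eta\qquad(s_0\le|V|<s_1).\tag{E8}$$
Since $s_1-s_0\ge3\eta/p$, we have $\phi_2\le\phi_1$ at size $s_0$ and $\phi_2\ge\phi_1$ at size $s_1$. The following definition is therefore consistent:
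$$\phi(V)=\begin{cases}
\phi_1(V),&|V|\le s_0,\\
\max\{\phi_1(V),\phi_2(V)\},&s_0\le|V|\le s_1,\\
\phi_2(V),&|V|\ge s_1.
\end{cases}$$

We claim that $\phi(V)+\phi(V+a+b)\ge\phi(V+a)+\phi(V+b)$ for distinct $a,b\notin V$. There are three cases.

- If $|V|<s_0$, then $\phi=\phi_1$ on the right and $\phi\ge\phi_1$ on the left. Supermodularity of $\phi_1$ gives the claim.
- If $|V|\ge s_1-1$, the same argument applies to $\phi_2$, using (E7).
- Otherwise all four sizes lie in $[s_0,s_1]$. If one $\phi_i$ attains both maxima on the right, use its supermodularity. If, say, $\phi(V+a)=\phi_1(V+a)$ and $\phi(V+b)=\phi_2(V+b)$, then (E8) and (E7) give $\Delta_a\phi_1(V)\le\Delta_a\phi_2(V)\le\Delta_a\phi_2(V+b)$. The right side is then at most $\phi_1(V)+\phi_2(V+a+b)$.

Thus $\phi$ is supermodular.

By (E4) and (E6), both $\phi_i$ satisfy $\Delta_a\phi_i(V)\ge\deg_V(a)$ on the ranges where they are used. Taking a maximum preserves this bound, so $\phi$ satisfies it everywhere.

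**The descriptor.** Let $f(V)=\phi(V)-m(V)$. It is nondecreasing, with $f(\emptyset)=0$ and $f(a)=\tau\le H(a)$. Since $H(V)=k|V|-m(V)$, the function $H(V)-f(V)=k|V|-\phi(V)$ is submodular.

It remains to bound $f(A)$. At a set of size $s_0$ where $\phi_1=\phi_2$, the estimates (E2), (E3) and (E5) give
$$C\le\tau s_0-\frac p2s_0^2+\eta k+\frac{\lambda n}2\le\frac{\tau^2}{2p}+\frac32\eta n.$$
Using (E5) again, together with $m=nk/2$, we obtain
$$f(A)\le\eta k+11\eta n+C\le\frac{\tau^2}{2p}+\frac{27}2\eta n=(t-27\epsilon)m+27\epsilon m=tm.$$
Lemma 6 now yields $U(tm)\ge n\tau=2m\sqrt{t-27\epsilon}$, which implies the lower bound. ∎
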